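\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Super-Resolution of Step Signals by $\ell^1$-TV Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Total variation (TV) minimization recovers a step signal from its Fourier coefficients up to frequency $N$ only if every peak and valley is at least $\pi/N$ wide. We show that, for nonnegative signals, adding an $\ell^1$ penalty removes this limit, and we find what replaces it: widths are measured by the Green function of the unknown support instead of by arc length. If $\Delta$ is the smallest such width and the support has $k$ gaps, then $N\ge C\log(k+2)/\Delta$ suffices. For signals made of peaks and valleys, the order $1/\Delta$ is also necessary, up to a factor depending only on $k$. For a narrow peak on a fixed positive plateau, the threshold is asymptotically exactly $\pi/\Delta$. Consequently, a burst of $s_r$ positive entries whose runs have length at least $s_{\min}$ is recovered from $O(s_r/s_{\min})$ low frequencies, whatever the length of the signal.
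\end{abstract}

\section{Introduction}\label{sec:intro}

Many signals vanish on most of their domain and are piecewise constant on the rest. The fused lasso penalty \cite{tib} promotes both properties. Liu, Wang and Jin \cite{lwj} studied it in compressed sensing, where it leads to the model
\begin{equation}\label{eq:disc}
(\ell^1\text{-TV}):\qquad \min_{\bs z\in\R^n}\ \lambda_1\|\bs z\|_1+\lambda_2\|\bs D\bs z\|_1\quad\text{s.t.}\quad \bs A\bs z=\bs A\bs x .
\end{equation}
Here $\bs x$ is the unknown signal, $\bs A\in\R^{m\times n}$, and $\bs D\in\R^{(n-1)\times n}$ takes first differences. For Gaussian $\bs A$, they observed that \eqref{eq:disc} can succeed where each penalty alone fails. They proposed a bound for $m$ in terms of $s_r=\|\bs x\|_0$ and $s_g=\|\bs D\bs x\|_0$.

We ask what the combination gains when $\bs A$ records only the lowest frequencies. Each penalty then meets a hard obstruction. The $\ell^1$ method needs at least one measurement per nonzero entry, so it fails on wide pulses. The TV method cannot separate opposite jumps below the Rayleigh length, so it fails on narrow pulses. \emph{Does the sum inherit these obstructions, and if not, what is its resolution limit?}

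The question is clearest without a grid. For a step function $x$ on $\T=\R/2\pi\mathbb Z$ and a weight $\lambda\ge0$, consider
\begin{equation}\label{eq:model}
\min_{z\in BV(\T)}\ R_\lambda(z):=\lambda\|z\|_{L^1}+\|z\|_{\rm TV}\quad\text{s.t.}\quad \hat z(j)=\hat x(j),\quad |j|\le N .
\end{equation}
Our contributions, for nonnegative signals, are the following.
\begin{itemize}
\item We define a width $\Delta$ through the Green function of the support of $x$, and prove upper and lower bounds of order $1/\Delta$ for the required $N$ (Theorem \ref{thm:main}). The width $\Delta$ is never smaller than the Euclidean width and can exceed it by any factor. The support is not given to the program.
\item For a narrow peak on a fixed positive plateau, we find the exact threshold $N\sim\pi/\Delta$ (Theorem \ref{thm:sharp}).
\item For vectors with connected support, the savings of the two penalties multiply. Where $\ell^1$ needs a sampling ratio $s_r/n$ and TV needs one of order $1/s_{\min}$, the model \eqref{eq:disc} needs only a constant times the product (Theorem \ref{thm:disc}).
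\end{itemize}

The closest earlier result is due to Cand\`es and Fernandez-Granda \cite[Section 1.10]{cfg}: TV recovers step functions whose jumps are $C/N$ apart. See \cite{fg} for a better constant and \cite{hw} for images. Such a separation is necessary for opposite jumps \cite{dp}. For algebraic moments, Bendory, Dekel and Feuer \cite{bdf} measure separation by the arcsine law, which is the equilibrium measure of the fixed domain. In our results the equilibrium measure depends on the signal.

Convex recovery without separation is known for positive spikes \cite{dt,dcg,srr} and for binary functions with known levels \cite{mao}. Neither case covers step signals of unknown heights. Algebraic methods of Prony type recover step functions from $O(s_g)$ coefficients \cite{esy}, but say nothing about \eqref{eq:model}. For Gaussian measurements, TV is analysed in \cite{cx,gms}, and Oymak et al.\ \cite{oym} show that for many simultaneous structures a sum of norms gains no order over the best single norm. We know of no earlier guarantee for \eqref{eq:model} below the Rayleigh length. Our proofs do not rely on the results of \cite{lwj}. They use the polynomial inverse image method \cite{totik,csz}, together with an estimate that is uniform in the geometry of the support.

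Section \ref{sec:pre} collects notation and potential theory. Sections \ref{sec:main} and \ref{sec:disc} state the results for \eqref{eq:model} and \eqref{eq:disc}. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:end} discusses what remains open.

\section{Preliminaries}\label{sec:pre}

We write $\Pi_N$ for the real trigonometric polynomials of degree at most $N$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are positive and absolute. An arc or interval $I$ has length $|I|$, midpoint $c_I$ and middle half $I^\circ$. Subsets of $\T$ are identified, as convenient, with periodic subsets of $\R$ or with subsets of the unit circle.

Step functions are assumed nonconstant. A \emph{plateau} is a maximal arc of constancy. It is a \emph{peak} if it lies above both neighbours, a \emph{valley} if it lies below both, and \emph{extremal} in either case. For $x\ge0$, the closed support is denoted by $E$, and the components of $\T\setminus E$ are the \emph{gaps}. Every gap is a valley.

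We use standard potential theory \cite{ran,st}. Let $K\subset\T$ be a finite union of closed nondegenerate arcs, with equilibrium measure $\mu_K$ and capacity $\operatorname{cap}K$. Its Green function is
\[
g_K(z)=2\int\log\Big|2\sin\frac{z-s}{2}\Big|\,d\mu_K(s)-2\log\operatorname{cap}K,\qquad z\in\mathbb C .
\]
It is continuous and subharmonic, vanishes on $K$, and is positive and harmonic elsewhere. It is even in $\im z$ and increases with $|\im z|$. In the interior of $K$ we put
\[
\rho_K(t)=\lim_{y\downarrow0}g_K(t+\ii y)/y=2\pi\,d\mu_K/dt .
\]
Thus $g_\T=|\im z|$ and $\rho_\T=1$. If $K\subset K'$, the maximum principle gives
\begin{equation}\label{eq:mono}
g_{K'}\le g_K\le g_{K'}+\max_{K'}g_K,\qquad \rho_{K'}\le\rho_K\ \text{ on }K .
\end{equation}
The Bernstein--Walsh inequality states that $|q(z)|\le e^{Ng_K(z)}\max_K|q|$ for $q\in\Pi_N$. For the arc $K=[-L/2,L/2]$ we have, on $K$ and on $\T\setminus K$ respectively,
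\begin{equation}\label{eq:arc}
\rho_K(t)=\frac{\cos(t/2)}{\sqrt{\sin^2(L/4)-\sin^2(t/2)}}\ge\frac4L,\qquad
g_K(t)=2\operatorname{arccosh}\frac{|\sin(t/2)|}{\sin(L/4)} .
\end{equation}
Finally, $\omega_K(s,I)$ is the harmonic measure of $I\cap K$ at $s$ in the complement of $K$ in the Riemann sphere. At the centre of the unit disc it equals $\mu_K(I)$.

\begin{definition}
Let $x\ge0$ be a step function with support $E$. The \emph{Green width} of a plateau $P$ is
\[
\Delta(P)=\int_P\rho_E\quad\text{if }P\subset E,\qquad \Delta(P)=2\max_Pg_E\quad\text{if $P$ is a gap}.
\]
We set $\Delta(x)=\min_P\Delta(P)$. We denote by $N_*(x)$ the least $N$ such that $x$ is the unique solution of \eqref{eq:model} for some $\lambda\ge0$.
\end{definition}

By \eqref{eq:mono} and \eqref{eq:arc}, $\Delta(P)\ge|P|$ for every plateau. Also $\Delta(x)\le\int_E\rho_E=2\pi$.

\begin{lemma}\label{lem:scale}
Let $g=g_K$, or let $g$ be the Green function, with pole at infinity, of a finite union of real intervals. Let $Z$ be its zero set and $\rho$ its normal derivative on $Z$. For an interval $I$, put $[I]=g(c_I+\ii|I|)$.
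\begin{itemize}
\item[\rm(a)] $g\lesssim[I]$ on the disc $|z-c_I|\le2|I|$. The mean of $g$ on the circle $|z-c_I|=|I|$ is $\asymp[I]$.
\item[\rm(b)] If $I\subset I'$, then $[I']\,|I|/|I'|\lesssim[I]\lesssim[I']$.
\item[\rm(c)] $\int_{I\cap Z}\rho\lesssim[I]$. If $I\subset Z$, then $\rho\asymp[I]/|I|$ on $I^\circ$, and so $\int_I\rho\asymp[I]$.
\item[\rm(d)] If the interior of $I$ misses $Z$, then $\max_Ig\asymp[I]$.
\item[\rm(e)] If $I\subset Z$ and $\dist(z,I)\le\tau|I|$ with $\tau\le1$, then $g(z)\lesssim\sqrt\tau\,[I]$.
\end{itemize}
\end{lemma}

\begin{proof}
Harnack's inequality in the upper half-plane gives $g\asymp[I]$ at bounded hyperbolic distance from $c_I+\ii|I|$. It also shows that $g(t+\ii y)/y$ decreases in $y>0$. Since $g(t+\ii y)$ increases, we obtain (a), (b) and the lower bound for $\rho$ in (c).

The Riesz measure of $g$ is $\sigma=\rho\,dt/\pi$. By Jensen's formula, the mean of $g$ on the circle $|z-t|=r$ is
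\begin{equation}\label{eq:jensen}
\mathcal M(t,r)=g(t)+\int_0^r\sigma([t-u,t+u])\,\frac{du}u .
\end{equation}
Hence $\sigma(I)\log2\le\mathcal M(c_I,|I|)\lesssim[I]$. If $I\subset Z$, the odd reflection of $g$ is harmonic in the disc with diameter $I$, and the gradient estimate bounds $\rho$ on $I^\circ$. This proves (c). Harnack's inequality in the same disc and (a) give (d). For (e), the maximum principle in the disc of (a) bounds $g$ by $C[I]$ times the Green function of the segment $I$.
\end{proof}

We write $[I]_K$ when $g=g_K$. By (c) and (d), $\Delta(P)\asymp[P]_E$ for every plateau.

\section{Resolution limit of $\ell^1$-TV regularization}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every step function $x\ge0$ with $k$ gaps.
\begin{itemize}
\item[\rm(a)] If $N\ge C\log(k+2)/\Delta(x)$, then $x$ is the unique solution of \eqref{eq:model} for all sufficiently large $\lambda$.
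\item[\rm(b)] If $x$ solves \eqref{eq:model} for some $\lambda\ge0$, then $N\ge k$, and $N\ge C^{-k-1}/\Delta(P)$ for every extremal plateau $P$.
\end{itemize}
\end{theorem}

\begin{remark}
Suppose that all plateaus are extremal, as in any train of separate rectangular pulses with arbitrary positive heights. Then $N_*(x)\asymp1/\Delta(x)$, with constants depending only on $k$. Moreover $k\le2\pi/\Delta(x)$. So a family of such signals has bounded $N_*$ if and only if $\Delta$ is bounded below on it.
\end{remark}

\begin{remark}
TV alone requires $N\ge\pi/|P|$ for every extremal plateau \cite{dp}. For $k=0$, part (a) is the guarantee of \cite{cfg} up to the constant, so the whole gain comes from the zero set. Since $\int z$ is measured and $\|z\|_{L^1}=\int z+2\int z_-$, the $\ell^1$ term acts as a penalty on the negative part. In particular, (a) also holds for TV minimization under the constraint $z\ge0$.
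\end{remark}

The next result shows that the Green width gives the correct constant as well as the correct order.

\begin{theorem}\label{thm:sharp}
Let $x\ge0$ be a step function, let $t_0$ be an interior point of a plateau on which $x>0$, and let $x_\varepsilon=x+\mathbf 1_{[t_0,t_0+\varepsilon]}$. Then
\[
\lim_{\varepsilon\to0}\varepsilon N_*(x_\varepsilon)=\frac{\pi}{\rho_E(t_0)},\qquad\text{that is,}\qquad N_*(x_\varepsilon)\,\Delta(x_\varepsilon)\to\pi .
\]
\end{theorem}

For example, at the centre of a connected support of length $L$, the limit $\pi/\varepsilon$ of TV is lowered by exactly the factor $\sin(L/4)$.

\begin{remark}\label{rem:two}
The cost of a pulse depends on its surroundings. For $0<\varepsilon\le d\le1$, we show in Section \ref{sec:rest} that
\begin{equation}\label{eq:two}
N_*\big(\mathbf 1_{[-1,0]}+\mathbf 1_{[d,d+\varepsilon]}\big)\asymp d^{-1/2}\log(2d/\varepsilon).
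\end{equation}
Table \ref{tab} combines this with Theorems \ref{thm:main} and \ref{thm:sharp}.
\end{remark}

\begin{table}[ht]
\centering
\caption{Order of $N_*$ for a pulse of width $\varepsilon\to0$, alone or near a pulse of width $1$. In every case TV needs $N\ge\pi/\varepsilon$, and the $L^1$ norm alone never has $x$ as its unique minimizer.}\label{tab}
\begin{tabular}{cccc}
\toprule
alone & at distance $1$ & at distance $\varepsilon$ & on top, at its centre\\
\midrule
$1$ & $\log(1/\varepsilon)$ & $\varepsilon^{-1/2}$ & $\varepsilon^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

Neither the sign condition nor the large weight can be dropped.

\begin{proposition}\label{prop:limits}
Let a step function $x$, of any sign, solve \eqref{eq:model}, and let $I$ be an arc of length $L$.
\begin{itemize}
\item[\rm(a)] If $I$ contains a positive peak and a negative valley, then $N\ge1/L$.
\item[\rm(b)] If $I$ contains $r\ge1$ positive peaks, then $(\lambda+2N)L\,(NL)^{2r}\ge(2r)!$.
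\end{itemize}
\end{proposition}

\section{Sampling number for the discrete model}\label{sec:disc}

Let $\bs A$ have the $m=2N+1$ rows obtained by sampling $1$, $\cos jt$ and $\sin jt$, $1\le j\le N$, at the points $2\pi l/n$, $1\le l\le n$. A \emph{run} of a vector is a maximal block of equal consecutive entries.

\begin{theorem}\label{thm:disc}
Let $\bs x\in\R^n$ be nonnegative with $x_1=x_n=0$. Suppose that its support consists of $s_r\ge1$ consecutive indices and that every run has at least $s_{\min}$ entries.
\begin{itemize}
\item[\rm(a)] If $m\ge Cs_r/s_{\min}$, $\lambda_2>0$ and $\lambda_1/\lambda_2$ is sufficiently large, then $\bs x$ is the unique solution of \eqref{eq:disc}.
\item[\rm(b)] Unique recovery with $\lambda_2=0$ requires $m\ge s_r$. If a peak or valley inside the support has exactly $s_{\min}$ entries, then recovery with $\lambda_1=0<\lambda_2$ requires $m\ge n/(\pi s_{\min})$.
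\end{itemize}
\end{theorem}

\begin{remark}
If the $s_g-1$ positive runs all have length $s_{\min}$, then $m=O(s_g)$ deterministic measurements suffice, independently of $n$ and $s_r$. No matrix allows a better order. Indeed, the objective is locally linear in the $s_g-1$ heights, so uniqueness forces $m\ge s_g-1$. For bounded $s_g$ and $s_r\asymp\sqrt n$, each penalty alone needs at least $c\sqrt n$ measurements, while their sum needs $O(1)$.
\end{remark}

\section{Technical proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}(a)}\label{sec:upper}

We cut $E$ into cells of comparable Green width. We then construct a polynomial that alternates in sign from cell to cell and has integral $\pm2$ on each. It is allowed to be very negative on the gaps, which lets it oscillate on $E$ faster than its degree suggests. Three lemmas are needed.

\begin{lemma}\label{lem:suff}
Let $x\ge0$, let $q\in\Pi_N$, and let $w:\T\to[-1,1]$ be Lipschitz, with $|w|=1$ at no more than $2N$ points. Suppose that $w$ equals the sign of the jump at each jump of $x$, and that $q+w'\le0$ almost everywhere, with equality on $E$. Then $x$ is the unique solution of \eqref{eq:model} for every $\lambda\ge\frac12\|q+w'\|_\infty$.
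\end{lemma}

\begin{proof}
The function $\zeta=\lambda+q+w'$ satisfies $|\zeta|\le\lambda$, and $\zeta=\lambda$ on $E$. For feasible $z$,
\[
R_\lambda(z)\ge\int\zeta z+\int w\,dz=\int(\lambda+q)z=\int(\lambda+q)x=R_\lambda(x).
\]
If equality holds, then $d(z-x)$ is carried by $\{|w|=1\}$ and annihilates $\Pi_N$. By interpolation, a measure on at most $2N+1$ points that annihilates $\Pi_N$ is zero. Since $z-x$ has mean zero, $z=x$.
\end{proof}

\begin{lemma}\label{lem:harm}
Let $I\subset K$ be an arc and $s\in\T\setminus K$. Let $A_1,A_2$ be the components of $\T\setminus(I\cup\{s\})$. Then
\[
\omega_K(s,I)\,\min\{\mu_K(A_1),\mu_K(A_2)\}\le\mu_K(I).
\]
\end{lemma}

\begin{proof}
Work on the unit circle. The function $\phi=\omega_K(\cdot,I)$ is invariant under reflection in the circle, and $\phi(0)=\mu_K(I)$. We may assume $\phi(s)>\phi(0)$. Take $\phi(0)<a<\phi(s)$.

By the maximum principle, in which the two endpoints of $I$ may be ignored, the component of $\{\phi>a\}$ containing $s$ accumulates at an interior point $s'$ of $I$. Since $\phi\to1$ at $s'$, symmetry yields a crosscut of the disc from $s$ to $s'$ on which $\phi>a$. Together with its reflection, it forms a Jordan curve separating $0$ from one of the two arcs, say $A_1$.

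Let $\Omega$ be the side of the curve containing $0$. Then $a\,\omega_K(\cdot,A_1)\le\phi$ on the boundary of $\Omega\setminus K$, and hence at $0$. Let $a\uparrow\phi(s)$.
\end{proof}

The next lemma is the trigonometric form of a known construction; compare \cite[Section 3]{csz}.

\begin{lemma}\label{lem:cheb}
For every $K$ and $M\ge1$ there is $T\in\Pi_M$ such that $K^*=\{z\in\mathbb C:T(z)\in[-1,1]\}$ is real and contains $K$. On each arc of $K^*$ we have $T=\cos\psi$ with $\psi'=M\rho_{K^*}$. For every arc $I\subset K$,
\begin{equation}\label{eq:bal}
0\le\int_I(\rho_K-\rho_{K^*})\le\frac\pi M\sum_{G}\sup_{s\in G}\omega_K(s,I),
\end{equation}
where $G$ runs over the gaps of $K$.
\end{lemma}

\begin{proof}
For $K=\T$ take $T=\cos Mt$. Otherwise fix a real $t_*\notin K$. Among the polynomials in $\Pi_M$ with value $1$ at $t_*$, take one of least maximum modulus on $K$, and rescale it so that $\max_K|T|=1$.

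The polynomials vanishing at $t_*$ form a Haar space of dimension $2M$ on $(t_*,t_*+2\pi)$. By the alternation theorem, $T$ alternates between $\pm1$ at $2M+1$ points of $K$ in this interval. Counting roots, $T$ takes each value in $(-1,1)$ exactly once between consecutive alternation points, and nowhere else in $\mathbb C/2\pi\mathbb Z$. As $T$ is an open map, $K^*$ is real.

It follows that $Mg_{K^*}=\log|T+\sqrt{T^2-1}|$. The Cauchy--Riemann equations give the statement about $\psi$. Hence $\rho_{K^*}$ has integral $\pi/M$ between consecutive alternation points, and at most $\pi/M$ over each gap of $K$. Since $\mu_K$ is the balayage of $\mu_{K^*}$ onto $K$, the middle term of \eqref{eq:bal} equals $\int_{K^*\setminus K}\omega_K(s,I)\rho_{K^*}(s)\,ds$.
\end{proof}

Fix $0<\delta\le\Delta(x)/20$, so that $\delta<1/3$. We construct a certificate of degree at most $C\log(k+2)/\delta$.

\medskip\noindent\textbf{Step 1: cells.}
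Divide each plateau in $E$ into arcs $J$, called cells, with $\delta/2\le\int_J\rho_E\le\delta$. Use an odd number of cells if the plateau is extremal and an even number otherwise. Give them alternating signs, starting with $+$ after an upward jump and with $-$ after a downward jump. Give each gap the sign $-$. The signs then alternate around the whole circle. Each cell has $|J|\le\delta$ and $[J]_E\asymp\delta$.

Let $e$ be an endpoint of a gap $G$. Let $I_e\subset E$ be the arc adjacent to $e$ whose length is the smaller of $|G|$ and the length of the cell at $e$. By Lemma \ref{lem:scale}(b),(d) and $\Delta(G)\ge\delta$, we have $[I_e]_E\asymp\delta$. Add an extra negative cell $J_e\subset\overline G$, adjacent to $e$, of length $\tau|I_e|$, where $\tau\le1/3$.

Let $K$ be the union of all cells; it has $k$ gaps. Lemma \ref{lem:scale}(e) gives $g_E\lesssim\sqrt\tau\,\delta$ on $K$. Fix a small absolute $\tau$. By \eqref{eq:mono}, $[J]_K\asymp\delta$ for the original cells and for the arcs $I_e$. By Lemma \ref{lem:scale}(b), the same holds for the extra cells.

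Enumerate all cells as $J_j$, with lengths $h_j$, midpoints $c_j$ and mutual distances $d_{jl}$. We claim that, for every $j$,
\begin{equation}\label{eq:geom}
\sum_l\Big(\frac{h_l}{h_l+d_{jl}}\Big)^2\lesssim1,\qquad
\dist(t,J_l)\gtrsim h_l\quad(t\in J_j^\circ,\ l\ne j).
\end{equation}
For $l\neq j$, let $I$ be the union of $J_l$ and the shortest arc joining it to $J_j$. If $I$ contains $r$ cells, then Lemma \ref{lem:scale}(b),(c) give
\[
r\delta\lesssim[I]_K\lesssim\delta\,(h_l+d_{jl})/h_l .
\]
Each value of $r$ occurs at most twice, which proves the first claim.

For the second, put $d=\dist(t,J_l)\ge h_j/4$. The point $c_j+\ii h_j$ lies within $6d$ of $J_l$. If $6d\le h_l$, Lemma \ref{lem:scale}(e) gives $\delta\lesssim\delta\sqrt{d/h_l}$, as required.

\medskip\noindent\textbf{Step 2: a polynomial that oscillates in every cell.}
Let $M=\lceil C_1\log(k+2)/\delta\rceil$ and $\nu=M\delta$, where $C_1$ is a large absolute constant. The implied constants below do not depend on $C_1$. Take $T$ from Lemma \ref{lem:cheb}.

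Fix a cell $J$, and list the gaps $G_1,\dots,G_k$ of $K$ in cyclic order starting from $J$. The two arcs joining $G_r$ to $J$ contain $r-1$ and $k-r$ whole components of $K$. Every cell has $\mu_K$-measure $\asymp\delta$. So Lemma \ref{lem:harm} and $\omega_K\le1$ give
\[
\sup_{G_r}\omega_K(\cdot,J)\lesssim1/\min\{r,k+1-r\}.
\]
The right side of \eqref{eq:bal} is therefore $\lesssim\delta/C_1$. Thus $\int_J\rho_{K^*}\asymp\delta$, and Lemma \ref{lem:scale}(c) yields
\begin{equation}\label{eq:osc}
|T|\le1\ \text{ on }K,\qquad T=\cos\psi\ \text{ with }\ \psi'\asymp\nu/h_j\ \text{ on }J_j^\circ .
\end{equation}
As $\nu$ is large, $T$ has zeros $\xi_j<c_j<\xi_j'$ within $h_j/8$ of $c_j$. For either of these zeros $\xi$, \eqref{eq:osc} gives $|T(t)|\lesssim\nu|t-\xi|/h_j$ on $J_j$. The reverse inequality holds for $|t-\xi|\le ch_j/\nu$.

\medskip\noindent\textbf{Step 3: the signs.}
For each positive cell, choose $\alpha_l\in(0,1)$ with $\alpha_l\xi_l+(1-\alpha_l)\xi_l'=c_l$, and put
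\[
\pi_l(t)=\Big(\sin^2\frac{t-c_l}2-\sin^2\frac{h_l}4\Big)
\bigg(\frac{\alpha_l}{\sin^2\frac{t-\xi_l}2}+\frac{1-\alpha_l}{\sin^2\frac{t-\xi_l'}2}\bigg),
\qquad S=-T^2\prod_{J_l\ \rm positive}\pi_l .
\]
The poles are distinct double zeros of $T^2$, and each $\pi_l$ is bounded as $|\im t|\to\infty$. Hence $S\in\Pi_{2M}$. Also $S\ge0$ on the positive cells and $S\le0$ elsewhere.

Let $t\notin J_l$ and $u=\dist(t,c_l)$. Expand the second factor of $\pi_l$ in $\xi_l-c_l$ and $\xi_l'-c_l$. The linear terms cancel and $\sin^{-2}$ is convex, so
\[
1-\frac{\sin^2(h_l/4)}{\sin^2(u/2)}\le\pi_l(t)\le1+C\frac{h_l^2}{u^2}.
\]
By \eqref{eq:geom}, $\prod_{l\ne j}\pi_l$ is $\lesssim1$ on $J_j$ and $\gtrsim1$ on $J_j^\circ$. If $J_j$ is positive, then also $T^2|\pi_j|\lesssim\nu^2$ on $J_j$ and $|\pi_j|\gtrsim1$ on $J_j^\circ$. Therefore
\begin{equation}\label{eq:S}
|S|\lesssim\nu^2\ \text{ on }K,\qquad |S|\gtrsim T^2\ \text{ on every }J_j^\circ .
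\end{equation}

\medskip\noindent\textbf{Step 4: the integrals.}
For every cell define
\[
\kappa_j(t)=\bigg(\frac{h_jT(t)}{\nu\sin\frac{t-\xi_j}2}\bigg)^4\in\Pi_{4M},\qquad \gamma_{lj}=\int_{J_l}|S|\kappa_j .
\]
Integrating over $|t-\xi_j|\le ch_j/\nu$ gives $\gamma_{jj}\gtrsim h_j/\nu$. For $l\ne j$, \eqref{eq:S} gives $\gamma_{lj}\lesssim\nu^{-2}h_j^4/(h_j+d_{jl})^3$. By \eqref{eq:geom}, if $C_1$ is large,
\[
\sum_{j\ne l}\gamma_{lj}/\gamma_{jj}\le C/\nu\le\tfrac12\qquad\text{for every }l .
\]
So $a\mapsto(2-\sum_{j\ne l}a_j\gamma_{lj}/\gamma_{jj})_l$ is a contraction of the cube $0\le a_j\le2$ into itself. With its fixed point, set
\[
q=S\sum_ja_j\kappa_j/\gamma_{jj}\in\Pi_{6M}.
\]
Then $q$ has the prescribed signs, and $\int_J|q|=2$ on every cell. In particular, $\int_G|q|\ge2$ on every gap $G$ of $E$.

Define $w'=-q$ on $E$ and $w'=-2q/\int_G|q|$ on each gap $G$. Normalize $w$ to equal $1$ at the left end of one positive cell. Then $w$ falls strictly from $1$ to $-1$ on each positive cell, and rises strictly back on each negative cell of $E$ and on each gap. The points where $|w|=1$ are sign changes of $q$, so there are at most $12M$ of them. Lemma \ref{lem:suff} applies for all $N\ge6M$. \qed

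\subsection{Proof of Theorem \ref{thm:main}(b)}

Let $x$ solve \eqref{eq:model}. The optimal value is a finite convex function of the $2N+1$ real data. A subgradient of this function gives $v\in\Pi_N$ with
\begin{equation}\label{eq:sub}
R_\lambda(x+h)-R_\lambda(x)\ge\int vh\qquad\text{for all }h\in BV(\T).
\end{equation}

\begin{lemma}\label{lem:nec}
Let $x\ge0$ and $q=v-\lambda$. Then $|\int_Iq|\le2$ for every arc $I\subset E$. Moreover, $\int_Pq=2$ on a peak and $\int_Pq\le-2$ on a valley. On an extremal plateau $P=[a,b]$, we have $|\int_a^tq|\le|\int_Pq|$ for all $t\in P$.
\end{lemma}

\begin{proof}
Insert small multiples of $\pm\mathbf 1_I$ and $\pm\mathbf 1_P$ into \eqref{eq:sub}, using only the plus sign on a gap. This proves everything except the last claim for a gap. There, small positive multiples of $\mathbf 1_{[a,t]}$ and $\mathbf 1_{[t,b]}$ leave the total variation unchanged. So both $\int_a^tq$ and $\int_t^bq$ are nonpositive.
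\end{proof}

\begin{lemma}\label{lem:F}
Let $F$ be a union of $r$ intervals $I_j=[j-\frac12,j+\frac12]$, $j\in\mathbb Z$, and let $g$ be its Green function with pole at infinity. Then $g(z)\ge C^{-r}\min\{1,|\im z|\}$.
\end{lemma}

\begin{proof}
Adding an interval decreases $g$, so we may assume $\operatorname{Re}z\in F$. Let $\sigma$ be the Riesz measure of $g$, which has mass $1$. By Harnack's inequality and Lemma \ref{lem:scale}(c), it suffices to prove $\sigma(I_j)\ge C^{-r}$ for each interval of $F$.

Let $F'$ be the union of some, but not all, of the intervals. Choose $I_j\subset F'$ and another interval $I_l\not\subset F'$ of $F$ with $d=|j-l|$ minimal. By \eqref{eq:jensen} and Lemma \ref{lem:scale}(a)--(c),
\[
\sigma(I_l)\log2d\le\mathcal M(l,d)\asymp\mathcal M(j,d-\tfrac12)
\le\mathcal M(j,\tfrac12)+\sigma(F')\log2d\lesssim\sigma(F')\log2d .
\]
So adding $I_l$ multiplies the mass of $F'$ by at most a constant. Starting from any one interval, we reach mass $1$ in fewer than $r$ steps.
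\end{proof}

Each component of $E$ contains a peak, and each gap is a valley. So $q$ has at least $2\max\{k,1\}$ sign changes, and $N\ge\max\{k,1\}$.

Let $P=[a,b]$ be extremal. Since $\Delta(P)\ge|P|$, we may assume $N|P|\le1/8$. Put
\[
\chi(t)=\cos\big(3N(t-b)\big)\bigg(\frac{\sin\frac{(N+1)(t-b)}2}{(N+1)\sin\frac{t-b}2}\bigg)^2\in\Pi_{4N}.
\]
Then $|\chi|\le\chi(b)=1$ and $\|\chi\|_{L^1}\le2\pi/N$. Bernstein's inequality gives $\|\chi'\|_\infty\le4N$ and $\|\chi'\|_{L^1}\le8\pi$. As $\chi$ is orthogonal to $\Pi_N$, the function $q\chi/54$ has a primitive $p\in\Pi_{5N}$.

Integrate by parts and use Lemma \ref{lem:nec}. The oscillation of $p$ on each component of $E$ is at most $(2+16\pi)/54<1$, while
\[
|p(b)-p(a)|\ge\frac{1-4N|P|}{54}\Big|\int_Pq\Big|\ge\frac1{54}.
\]
The first fact places $p(E)$ in a set $F$ as in Lemma \ref{lem:F}, with $r\le2k+2$ and Green function $g$. The second fact and the gradient estimate for the harmonic function $\im p$ give a point $z$ with $|z-c_P|\le|P|$ and $|\im p(z)|\gtrsim1$.

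The function $g\circ p-5Ng_E$ is bounded above, subharmonic off $E$ and zero on $E$. Hence it is nonpositive, and
\[
C^{-2k-2}\lesssim g(p(z))\le5Ng_E(z)\lesssim N[P]_E\asymp N\Delta(P).
\]
This proves (b). \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Take $t_0=0$ and write $\rho=\rho_E(0)$. In this subsection, constants may depend on everything except $\varepsilon$.

\medskip\noindent\textbf{Lower bound.}
Let $N=N_*(x_\varepsilon)$, which tends to infinity by Theorem \ref{thm:main}(b). Suppose that $N\varepsilon\to A<\infty$ along a sequence. Take $q$ from Lemma \ref{lem:nec} for $x_\varepsilon$, and put $p(z)=-1+\int_0^zq$. Then $p(\varepsilon)=1$, and therefore $|p|\le1$ on a fixed interval $[-r,r]\subset E$.

By Lemma \ref{lem:scale}(e), $g_E\lesssim1/N$ within distance $N^{-2}$ of $E$. The Bernstein--Walsh and Cauchy inequalities give $\max_E|q'|\lesssim N^2\max_E|q|$. Since $|\int_Iq|\le2$ on arcs of $E$, it follows that $\max_E|q|\lesssim N^2$. Integrating vertically, we get $|p(z)|\lesssim N^2e^{Ng_E(z)}$ for $|z|\le r$.

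Thus the subharmonic function $\log|p|-Ng_E$ is at most $C\log N$ in each half-disc, and at most $0$ on the diameter. The two-constants theorem gives
\[
\log|p(z)|\le Ng_E(z)+C|\im z|\log N,\qquad|z|\le r/2 .
\]
So a subsequence of $p(\cdot/N)$ converges locally uniformly to a real entire function $f$ with $|f(z)|\le e^{\rho|\im z|}$, $f(0)=-1$ and $f(A)=1$. Such a function satisfies $f'^2+\rho^2f^2\le\rho^2$ on $\R$ \cite[Section 11.4]{boas}. Hence $\arcsin f$ is $\rho$-Lipschitz, and $A\rho\ge\pi$.

\medskip\noindent\textbf{Upper bound.}
Fix a small $\eta>0$. We insert a wave packet into a certificate of fixed degree for $x$.

\smallskip\emph{The fixed certificate.}
Take as nodes the jumps of $x$ and one point, other than $0$, inside each nonextremal plateau. Give the arcs $J$ between nodes alternating signs as in Step 1. Let $Q$ be a trigonometric polynomial with these signs that vanishes only at the nodes.

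For each $J$, choose a strictly positive trigonometric polynomial $r_J$ concentrated on $J$, so that the matrix $(\int_{J'}|Q|r_J)_{J',J}$ is close to the identity. A positive combination $r_0$ of the $r_J$ then has $\int_J|Q|r_0=2$ for $J\subset E$, and $\int_J|Q|r_0=3$ on gaps.

Let $J_0=[t_-,t_+]$ be the arc containing $0$, with sign $\sigma_0$. For any $r$, put
\[
w_r(t)=\sigma_0-\int_{t_-}^tQr,\qquad t\in J_0 .
\]
Then $\beta:=w_{r_0}(0)$ lies in $(-1,1)$.

\smallskip\emph{The local model.}
Let $\mathcal B$ be the space of real Schwartz functions with spectrum in $[-\pi-\eta,\pi+\eta]$. Let $\varphi$ be the square of the characteristic function of a smooth even density supported in $[-\eta/4,\eta/4]$. Put
\[
X(u)=1-(1-\varphi(u))(1-\varphi(u-1)),\qquad f_0(u)=(\cos\pi u-\beta)X(u)\in\mathcal B .
\]
(Products of this kind appear in \cite{mc}.) Then $\beta+f_0=(1-X)\beta+X\cos\pi u$. This function has a nondegenerate maximum $1$ at $0$, a nondegenerate minimum $-1$ at $1$, and modulus less than $1$ elsewhere.

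\smallskip\emph{The change of variable.}
Let $K$ be a small closed neighbourhood of $E$. By \eqref{eq:mono} and reflection, $\rho_K(0)\to\rho$ as $K$ shrinks. Fix $K$ with $\rho_K(0)>\rho-\eta$, and apply Lemma \ref{lem:cheb} with a large fixed $M$.

By \eqref{eq:bal} on a short arc about $0$, that arc contains a point where $|T|<1$ and $\rho_{K^*}>\rho-\eta$. Translate this point to $0$, and replace $T$ by $-T$ if needed. Then $E$ lies in the interior of $K^*$, and near $0$
\[
T=\cos\psi,\qquad\psi(0)\in(0,\pi),\qquad\psi'(0)=M\rho^*,\qquad\rho^*>\rho-\eta .
\]
For $f\in\mathcal B$, Poisson summation shows that
\[
H_f(\cos\theta)=\sum_{j\in\mathbb Z}\sum_\pm f'\Big(\frac{\pm\theta-\psi(0)+2\pi j}{\varepsilon M\rho^*}\Big)
\]
defines an algebraic polynomial $H_f$, and that $H_f\circ T\in\Pi_{N_\varepsilon}$ with $N_\varepsilon=\lceil(\pi+\eta)/(\varepsilon\rho^*)\rceil$.

Let $Y$ be the set of roots of $T(t)=T(0)$; they are real and simple. Fix a trigonometric polynomial $U$ with $Q(0)U(0)=1$ and double zeros on $Y\setminus\{0\}$. Set
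\[
r_f=-\varepsilon^{-1}U\cdot(H_f\circ T).
\]
On $K^*$ we have $|H_f(T(t))|\lesssim(1+\dist(t,Y)/\varepsilon)^{-4}$. Hence, as $\varepsilon\to0$:
\begin{itemize}
\item[(i)] $r_f\to0$ uniformly on $K^*$ outside any fixed neighbourhood of $0$;
\item[(ii)] $-\varepsilon(Qr_f)(\varepsilon u)\to f'(u)$ in $C^1_{\rm loc}$, and $\|Qr_f+\varepsilon^{-1}f'(\cdot/\varepsilon)\|_{L^1(J_0)}\to0$ by dominated convergence;
\item[(iii)] $|r_f|\lesssim\varepsilon^{-1}\exp(N_\varepsilon g_{K^*})$ on $\T$, by Bernstein--Walsh.
\end{itemize}

\emph{Control of the gaps.}
If $K^*=\T$, set $B=0$. Otherwise the strong maximum principle and compactness give $\gamma>0$ with $g_E\ge g_{K^*}+2\gamma$ on $\T\setminus K^*$. Choose points $s_1,\dots,s_{N_\varepsilon}\in E$ whose empirical measure tends to $\mu_E$, and put
\[
B(t)=e^{-\gamma N_\varepsilon}(\operatorname{cap}E)^{-2N_\varepsilon}\prod_j4\sin^2\frac{t-s_j}2\ \ge0 .
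\]
Then $N_\varepsilon^{-1}\log B\to g_E-\gamma$ uniformly on $\T\setminus K^*$. By (iii), $B\ge|r_f|$ there for small $\varepsilon$. By the principle of descent \cite{st}, $B$ is exponentially small on $E$, and hence so is $B'$. All these statements are uniform for $f$ in a bounded subset of a finite-dimensional subspace of $\mathcal B$.

\smallskip\emph{Exact interpolation.}
Choose $f_1,\dots,f_4\in\mathcal B$ dual to the linearly independent functionals $f(0)$, $f(1)$, $f'(0)$, $f'(1)$. Set
\[
r=r_0+\sum_{J\subset E}a_Jr_J+r_f+B,\qquad f=f_0+\sum_{j=1}^4b_jf_j,
\]
and impose
\[
\int_J|Q|r=2\quad(J\subset E),\qquad w_r(0)=1,\quad w_r(\varepsilon)=-1,\quad\varepsilon w_r'(0)=\varepsilon w_r'(\varepsilon)=0 .
\]
By (i) and (ii), this square linear system in $(a,b)$ converges to a nonsingular block triangular system whose solution is zero. So it is solvable for small $\varepsilon$, and $(a,b)\to0$.

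It follows that $w_r=w_{r_0}+f_0(\cdot/\varepsilon)+o(1)$ uniformly on $J_0$, and that $w_r(\varepsilon u)\to\beta+f_0(u)$ in $C^2_{\rm loc}$. Fix a closed arc $V$ about $0$ in the interior of $J_0$. The two limits and the interpolation conditions give $|w_r|<1$ on $V\setminus\{0,\varepsilon\}$ for small $\varepsilon$.

Outside $V$ we have $r\ge r_0-o(1)>0$. So $q=Qr$ has the sign of $Q$ there, and $\int_G|q|>2$ on each gap. Extend $w_r$ to $\T$ as in Step 4. Lemma \ref{lem:suff} gives $N_*(x_\varepsilon)\le N_\varepsilon+O(1)$, and hence
\[
\limsup_{\varepsilon\to0}\varepsilon N_*(x_\varepsilon)\le\frac{\pi+\eta}{\rho-\eta}.
\]
Letting $\eta\to0$ finishes the proof. \qed

\subsection{Proofs of \eqref{eq:two} and Proposition \ref{prop:limits}}\label{sec:rest}

For \eqref{eq:two}, let $P=[d,d+\varepsilon]$. Since $[-1,0]\subset E\subset[-1,2d]$, \eqref{eq:mono}, \eqref{eq:arc} and Lemma \ref{lem:scale} give $g_E(c_P+\ii d)\asymp\sqrt d$. So the gap $(0,d)$ has Green width $\asymp\sqrt d$. The disc of radius $d$ about $c_P$ meets $E$ only in $P$, and \eqref{eq:jensen} gives
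\[
\sqrt d\asymp\mathcal M(c_P,d)=\mathcal M(c_P,\varepsilon)+\frac{\Delta(P)}\pi\log\frac d\varepsilon\asymp\Delta(P)\log\frac{2d}\varepsilon .
\]
The other two plateaus have Green width at least $1$. Thus $\Delta(x)\asymp\Delta(P)$, and Theorem \ref{thm:main} with $k=2$ proves \eqref{eq:two}.

For Proposition \ref{prop:limits}, take $v$ from \eqref{eq:sub}. Then $|\int_Jv|\le\lambda|J|+2$ for every arc $J$. Equality holds on a positive peak, where $\int_J v>0$, and on a negative valley, where $\int_J v<0$. Also $|\int_\T v|\le2\pi\lambda$, so $v$ is nonconstant and $N\ge1$. By Bernstein's inequality, $|v|\ge\|v\|_\infty/2$ on an arc of length $1/N$. Hence
\[
\|v\|_\infty\le2\lambda+4N .
\]

In case (a), $v$ takes on $I$ a value at least $\lambda+2/L$ and a value at most $-\lambda-2/L$. So $2\lambda+4/L\le NL(2\lambda+4N)$, which forces $NL\ge1$.

In case (b), each peak maximizes $\int_J(v-\lambda)$ over arcs $J$. So $v-\lambda$ vanishes at the $2r$ endpoints of the peaks. The interpolation remainder and Bernstein's inequality give
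\[
|v-\lambda|\le(2\lambda+4N)(NL)^{2r}/(2r)!\qquad\text{on }I .
\]
The integral of $v-\lambda$ over a peak is $2$, and the claim follows. \qed

\subsection{Proof of Theorem \ref{thm:disc}}

(a) Identify $\bs z$ with the function $z$ equal to $z_l$ on $[2\pi(l-1)/n,2\pi l/n)$. The constraint in \eqref{eq:disc} implies the one in \eqref{eq:model}. With $\lambda=n\lambda_1/(2\pi\lambda_2)$, the objective is $\lambda_2R_\lambda(z)$, except that a jump at $0$ is not charged.

The support is an arc of length $L=2\pi s_r/n$. By \eqref{eq:arc}, each positive plateau has Green width at least $4s_{\min}/s_r$. The gap has length at least $\pi$ if $s_r\le n/2$, and at least $4\pi s_{\min}/n\ge2\pi s_{\min}/s_r$ otherwise. Hence $\Delta(x)\ge\pi s_{\min}/s_r$.

Run Section \ref{sec:upper} with $\delta=\pi s_{\min}/(20s_r)$. It gives $q$ of degree at most $Cs_r/s_{\min}$. All cells have length at most $\delta L/4<2\pi s_{\min}/n$. So the point $0$ cuts the gap into two parts $G'$, each containing an extra cell.

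On each part put $w'=-q/\int_{G'}|q|$. The hypotheses of Lemma \ref{lem:suff} still hold, and now $w(0)=0$. Its proof therefore applies when the jump at $0$ is free, with $d(z-x)$ carried by at most $2N+1$ points.

(b) If $\bs x$ is the unique $\ell^1$ minimizer, the columns of $\bs A$ on its support are independent. So $m\ge s_r$.

For TV we may assume $N\le n/(2\pi)$. Optimality gives $\bs w$ with $\|\bs w\|_\infty\le1$, equal to the sign of $\bs D\bs x$ at the jumps, and with $\bs D^\top\bs w$ in the row space of $\bs A$. Put $w_0=w_n=0$. The entries of $\bs D^\top\bs w$ sum to zero, so $w_l=W(2\pi l/n)$ for some $W\in\Pi_N$.

Bernstein's inequality gives $\|W\|_\infty\le1+(\pi N/n)\|W\|_\infty$, whence $\|W\|_\infty\le2$. Across the extremal run, $W$ changes by $2$. Thus $2\le2N\cdot2\pi s_{\min}/n$, and $m\ge n/(\pi s_{\min})$. \qed

\section{Conclusion and discussions}\label{sec:end}

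For nonnegative step signals, the $\ell^1$-TV model escapes the low-pass limits of both of its penalties. It obeys a Rayleigh criterion in which the Green width takes the place of arc length. Three issues are not settled here.

\textbf{Dependence on the number of gaps.}
For signals made of peaks and valleys, Theorem \ref{thm:main} places $N_*(x)\Delta(x)$ between $C^{-k-1}$ and $C\log(k+2)$. We have not determined the best dependence on $k$ on either side. Part (b) also gives no restriction on nonextremal plateaus.

\textbf{Weights and noise.}
Our results concern exact data. In the discrete model the descent cone is polyhedral, so unique recovery implies an error bound linear in the noise level, but we have not estimated its constant. By Proposition \ref{prop:limits}(b), packing many peaks far below the Rayleigh length requires an exponentially large weight. The threshold for a prescribed $\lambda$ remains to be found.

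\textbf{Signed signals.}
Proposition \ref{prop:limits}(a) shows that a narrow pair of pulses of opposite signs is still subject to the Rayleigh limit. It is natural to seek a version of Theorem \ref{thm:main} for signals whose positive and negative parts are well separated.

\begin{thebibliography}{99}
\bibitem{bdf} T. Bendory, S. Dekel and A. Feuer. Exact recovery of non-uniform splines from the projection onto spaces of algebraic polynomials. \emph{J. Approx. Theory}, 182, 2014.
\bibitem{boas} R. P. Boas. \emph{Entire Functions}. Academic Press, 1954.
\bibitem{cx} J.-F. Cai and W. Xu. Guarantees of total variation minimization for signal recovery. \emph{Inf. Inference}, 4, 2015.
\bibitem{cfg} E. J. Cand\`es and C. Fernandez-Granda. Towards a mathematical theory of super-resolution. \emph{Comm. Pure Appl. Math.}, 67, 2014.
\bibitem{csz} J. S. Christiansen, B. Simon and M. Zinchenko. Asymptotics of Chebyshev polynomials, V. Residual polynomials. arXiv:2008.09669.
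\bibitem{dcg} Y. de Castro and F. Gamboa. Exact reconstruction using Beurling minimal extrapolation. \emph{J. Math. Anal. Appl.}, 395, 2012.
\bibitem{dt} D. L. Donoho and J. Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. \emph{Proc. Natl. Acad. Sci. USA}, 102, 2005.
\bibitem{dp} V. Duval and G. Peyr\'e. Exact support recovery for sparse spikes deconvolution. \emph{Found. Comput. Math.}, 15, 2015.
\bibitem{esy} B. Ettinger, N. Sarig and Y. Yomdin. Linear versus non-linear acquisition of step-functions. arXiv:math/0701791.
\bibitem{fg} C. Fernandez-Granda. Super-resolution of point sources via convex programming. \emph{Inf. Inference}, 5, 2016.
\bibitem{gms} M. Genzel, M. M\"arz and R. Seidel. Compressed sensing with 1D total variation: breaking sample complexity barriers via non-uniform recovery. arXiv:2001.09952.
\bibitem{hw} M. Holler and B. Wirth. Exact reconstruction and reconstruction from noisy data with anisotropic total variation. arXiv:2207.04757.
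\bibitem{lwj} X. Liu, J. Wang and B. Jin. Theory and fast learned solver for $\ell^1$-TV regularization. arXiv:2412.03269.
\bibitem{mao} Y. Mao. Reconstruction of binary functions and shapes from incomplete frequency information. arXiv:1104.0446.
\bibitem{mc} V. I. Morgenshtern and E. J. Cand\`es. Super-resolution of positive sources: the discrete setup. \emph{SIAM J. Imaging Sci.}, 9, 2016.
\bibitem{oym} S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. \emph{IEEE Trans. Inform. Theory}, 61, 2015.
\bibitem{ran} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{st} E. B. Saff and V. Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{srr} G. Schiebinger, E. Robeva and B. Recht. Superresolution without separation. arXiv:1506.03144.
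\bibitem{tib} R. Tibshirani, M. Saunders, S. Rosset, J. Zhu and K. Knight. Sparsity and smoothness via the fused lasso. \emph{J. R. Stat. Soc. Ser. B}, 67, 2005.
\bibitem{totik} V. Totik. Polynomial inverse images and polynomial inequalities. \emph{Acta Math.}, 187, 2001.
\end{thebibliography}

\end{document}
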